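# FDR Control with Moment-Matched Knockoffs: Are Strong Signals and Weak Dependence Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gao, Lv and Xu (2025) proved that Gaussian knockoffs matched to two moments of non-Gaussian features can control the false discovery rate (FDR) asymptotically. Their general theorem requires a law of large numbers for the null counts and a localized threshold, and its applications require many strong signals and sparse dependence. We prove a finite-sample inequality that contains their theorem and requires neither property. For marginal correlation, least squares and debiased Lasso statistics, we deduce that knockoff+ controls the FDR with no signal-strength condition at all levels outside a bounded number of shrinking intervals. A vanishing randomization of the level removes this exception, and an example shows that exceptional levels can occur. Every fixed level is controlled if the signal is sufficiently sparse or the number of discoveries diverges. For marginal correlations of independent features, every level is controlled for every signal. With tail index $\nu>2$, this holds for $p=o(n^{\nu/2-1}\log^{\nu/2}n)$, and that order is sharp. A clipped statistic allows exponentially many heavy-tailed features, confirming a conjecture of Fan et al.

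## 1 Introduction

Model-X knockoffs (Barber and Candès, 2015; Candès et al., 2018) select relevant features by comparing each feature with a synthetic control. The exact FDR guarantee requires the feature distribution to be known. Practitioners usually match only its mean and covariance, and then generate the controls as if the features were Gaussian.

Fan, Gao, Lv and Xu (2025), henceforth FGLX, gave a justification of this practice. Their Theorem 1 derives asymptotic FDR control from three conditions:

1. The expected numbers of null statistics above $t$ and below $-t$ are asymptotically equal for $t<\alpha_n$.
2. Both numbers obey a uniform law of large numbers on this range.
3. The selection threshold falls in this range with probability tending to one.

They verify the third condition by assuming a diverging number of strong signals, and the second by assuming that each null statistic has few correlated neighbors. Exact knockoffs need neither assumption. This leads to our first question.

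- *Do moment-matched knockoffs control the FDR when signals are few or weak, or when the null statistics are strongly dependent?*

We answer it by replacing the law of large numbers with a martingale, and the deterministic range with a window between two stopping times (Theorems 1–3). The answer is affirmative apart from a vanishing set of nominal levels. Proposition 1 shows that this set cannot be removed in general.

For heavy-tailed features, FGLX require $p\log n=o(\sqrt n)$ and conjecture that a robust statistic would do better. This leads to our second question.

- *How many heavy-tailed features can Gaussian knockoffs tolerate?*

Theorem 4 finds the exact order for ordinary marginal correlations, and Theorem 5 proves the conjecture. Table 1 compares the dimension and sparsity requirements.

**Table 1.** Every result in the middle column also assumes a diverging number of strong signals. Here $L=\log(np)$, $s$ is the number of relevant features, and $s_\Omega$ is the row sparsity of the joint precision matrix of features and knockoffs.

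| Statistic | FGLX | This paper |
|---|---|---|
| Marginal, independent, light tails | $\log p=o(n^c)$, $c<1/50$ | $\log p=o(n^{1/3})$ |
| Marginal, independent, heavy tails | three moments, $p\log n=o(\sqrt n)$ | $\nu>2$, $p=o(n^{\nu/2-1}\log^{\nu/2}n)$ |
| Clipped marginal | improvement conjectured | $\log p=o(n^{(\nu-2)/(8\nu)})$, $2<\nu\le3$ |
| Least squares | sparse precision matrix | no sparsity |
| Debiased Lasso | $s\,s_\Omega L^7=o(\sqrt n)$ | $(s+s_\Omega)L^{3/2}+L^7=o(\sqrt n)$ |

Several other works are close to ours. Barber, Candès and Samworth (2020) bound the FDR through conditional sign odds, and we use their bound in Theorem 4. Fan, Gao and Lv (2023) couple approximate knockoff matrices with exact ones. FGLX show that such a coupling can be impossible, so we couple only four counting functions. Zhang (2026) shows that marginal symmetry of dependent null statistics does not protect the knockoff+ threshold, which explains why a joint comparison is needed. Our martingale is a version of the one in Barber and Candès (2015). The combination of smoothing, derivative envelopes and Strassen's theorem is adapted from Chernozhukov, Chetverikov and Kato (2013, 2014).

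Section 2 develops the framework, Section 3 applies it, and Section 4 exhibits an exceptional level. Section 5 discusses what remains open. Proofs not given in the text are in the Supplementary Material.

### 1.1 Notation

Limits are taken as $n,p\to\infty$, and $L=\log(np)$. "With high probability" (whp) means with probability tending to one. Constants $c,C$ depend only on the fixed constants in the assumptions. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $[x]_B=\max(-B,\min(x,B))$. Inequalities between vectors are coordinatewise. Auxiliary notation is local to each proof.

## 2 A general framework

### 2.1 Model setting and selection rule

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ is centered with covariance $\Sigma_X$, and
$$Y=\mathcal F(X_{\mathcal H_1})+\xi,\qquad \xi\text{ independent of }X.$$
Indices in $\mathcal H_0=\{1,\dots,p\}\setminus\mathcal H_1$ are null, and $s=|\mathcal H_1|$. With $D=\operatorname{diag}(r_1,\dots,r_p)$ and an independent standard Gaussian vector $\mathsf Z$, the Gaussian knockoffs are
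$$\widehat X=(I-D\Sigma_X^{-1})X+(2D-D\Sigma_X^{-1}D)^{1/2}\mathsf Z. \tag{1}$$
Let $Z=(X^\top,\widehat X^\top)^\top$, $\Sigma=\operatorname{Cov}(Z)$ and $d_j=e_j-e_{j+p}$. Then $\Sigma d_j=r_jd_j$. Hence $\Sigma$ and $\Sigma^{-1}$ commute with the swap $P_j=I-d_jd_j^\top$.

For statistics $W\in\mathbb R^p$ and real $t$, define
$$V^\pm(t)=\#\{j\in\mathcal H_0:\pm W_j\ge t\},\qquad S^\pm(t)=\#\{j\in\mathcal H_1:\pm W_j\ge t\}.$$
Put $N^\pm=V^\pm+S^\pm$ and $x(t)=(V^+,V^-,S^+,S^-)(t)$. The vectors $x(t)$ with $t>0$ are the *states* of $W$. A state *contains a null* if $V^++V^-\ge1$.

Fix an offset $\iota\in\{0,1\}$. A state is *feasible* at level $q$ if $\iota+N^-\le qN^+$. Let $T_q$ be the smallest positive $|W_j|$ whose state is feasible, or $\infty$ if there is none. We select $\{j:W_j\ge T_q\}$. Offset 0 is the rule of FGLX, and offset 1 is knockoff+.

Write $R_q=N^+(T_q)$, $V_q=V^+(T_q)$ and $\mathrm{FDR}_\iota(q)=\mathbb E[V_q/(R_q\vee1)]$. With $0/0=0$, feasibility gives
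$$\frac{V_q}{R_q\vee1}\le\min(1,qE_q),\qquad E_q=\frac{V^+(T_q)}{\iota+V^-(T_q)}. \tag{2}$$
Without signals, offset 0 has FDR at least $1/2$ even for exact knockoffs with continuous statistics. Results that allow arbitrary signals must therefore use offset 1.

### 2.2 A martingale criterion for FDR control

**Theorem 1.** *Let $(M_k)_{0\le k\le K}$ be a nonnegative square-integrable martingale with $\mathbb EM_0\le1$. Let $(\tau_u)_{u\in\mathbb R}$ be stopping times in $\{0,\dots,K\}$, nonincreasing in $u$, and put $v(u)=\operatorname{Var}(M_{\tau_u})$. Suppose that, for some $q\in(0,1)$ and $\epsilon,\eta\ge0$,*
$$\mathbb P\Big(E_q>(1+\epsilon)\max_{\tau_{q+\epsilon}\le k\le\tau_{q-\epsilon}}M_k\Big)\le\eta. \tag{3}$$
*Then, for the offset used in $E_q$,*
$$\mathrm{FDR}_\iota(q)\le q(1+\epsilon)\Big(1+2\sqrt{v(q-\epsilon)-v(q+\epsilon)}\Big)+\eta .$$

The three conditions of FGLX give $E_q\le1+o_P(1)$, so their Theorem 1 is the case $M\equiv1$. The exact knockoff+ guarantee is obtained with $\epsilon=\eta=0$. Theorem 1 itself is elementary, and the main work is to verify (3) between these two extremes.

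Call two states *$\epsilon$-close* if $x\le(1+\epsilon)y$ and $y\le(1+\epsilon)x$. Call $\widetilde W$ *fair* if its magnitudes are almost surely distinct and positive, and negating any null coordinate preserves its law. We say that $\widehat W$ is **$\epsilon_n$-balanced** if it can be coupled with a fair $\widetilde W$ so that, whp, every state of either vector that contains a null is $\epsilon_n$-close to a state of the other. The two states may occur at different thresholds, and neither needs to concentrate.

**Theorem 2.** *Suppose that $\widehat W$ is $\epsilon_n$-balanced and $\epsilon_n\to0$.*

*(a) For either offset and fixed $q,\gamma\in(0,1)$, we have $(V_q-(q+\gamma)R_q)_+=O_P(1)$. In particular, $\limsup\mathrm{FDR}_\iota(q)\le q$ whenever $R_q\to\infty$ in probability.*

*(b) For each $\gamma\in(0,1)$ and all large $n$, the set $\{q\in(0,1):\mathrm{FDR}_1(q)>q+\gamma\}$ is covered by at most $192/\gamma^2$ intervals of length $12\epsilon_n$.*

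*(c) If $s\epsilon_n\to0$, then $\limsup\mathrm{FDR}_1(q)\le q$ for every $q\in(0,1)$.*

Averaging over the level in part (b) gives a guarantee with no exceptions.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $q\in(0,1)$. Run knockoff+ at an independent level drawn uniformly from $[q-h_n,q]$, where $\epsilon_n\ll h_n\ll1$. Then the FDR is at most $q+o(1)$.*

*Proof of Theorem 1.* Let $\tau=\tau_{q+\epsilon}$ and $\tau'=\tau_{q-\epsilon}$. Optional stopping gives $\mathbb EM_\tau\le1$ and $\mathbb E(M_{\tau'}-M_\tau)^2=v(q-\epsilon)-v(q+\epsilon)$. Doob's $L^2$ inequality, applied to $M_{k\wedge\tau'}-M_{k\wedge\tau}$, yields
$$\mathbb E\max_{\tau\le k\le\tau'}M_k\le1+2\sqrt{v(q-\epsilon)-v(q+\epsilon)}.$$
Now use (2) and (3). ∎

*Proof of Theorem 2.* Write $\epsilon=\epsilon_n\le1$. Given the magnitudes and the relevant coordinates of $\widetilde W$, its null signs are independent fair coins.

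*(a)* Read the null signs in decreasing order of magnitude. Then $\widetilde V^+-(1+\gamma/2)\widetilde V^-$ is a random walk with negative drift, so its maximum is $O_P(1)$. Closeness and $V^-(T_q)\le qR_q$ give
$$V_q\le(1+\epsilon)^2(1+\gamma/2)qR_q+O_P(1).$$

*(b)* Let $y_0\ge\dots\ge y_p=0$ be the states of $\widetilde W$, where $y_k$ omits the $k$ smallest magnitudes. Let $\mathcal F_k$ be generated by all magnitudes, the relevant coordinates, the total number of positive nulls, and the signs of the $k$ smallest statistics. Let $\tau_u$ be the first $k$ for which $y_k$ is feasible at level $u$, or $p$ if there is none. These are stopping times, nonincreasing in $u$.

Let $\ell$ count the positive nulls whose magnitude exceeds that of every negative null. Since $\mathbb P(\ell\ge i)\le2^{-i}$, we have $\mathbb E\ell\le1$ and $\mathbb E\ell^2\le3$. Set $M_k=\mathbb E(\ell\mid\mathcal F_k)$. Given $\mathcal F_k$, the remaining null signs are uniformly arranged. Each remaining positive null thus precedes all negative ones with probability $1/(1+\widetilde V^-)$, and
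$$M_k\ge\widetilde V^+/(1+\widetilde V^-)\quad\text{at the state }y_k. \tag{4}$$

Work on the closeness event, and suppose that the selected state $x$ of $\widehat W$ contains a null; otherwise $E_q=0$. We claim that $x$ is $\epsilon$-close to some $y_k$ with $\tau_{q+3\epsilon}\le k\le\tau_{q-3\epsilon}$.

Take any $y_k$ close to $x$. It is feasible at level $q(1+\epsilon)^2\le q+3\epsilon$, so $k\ge\tau_{q+3\epsilon}$. Suppose that $k>k':=\tau_{q-3\epsilon}$. Then $y_{k'}$ contains a null and is feasible at level $q-3\epsilon$. It is therefore close to a state $x'$ of $\widehat W$ that is feasible at level $q$, and necessarily $x'\le x$. Hence
$$y_{k'}\le(1+\epsilon)x,\qquad x\le(1+\epsilon)y_k\le(1+\epsilon)y_{k'},$$
which proves the claim.

By (4), condition (3) holds for all $q$ with $3\epsilon$ in place of $\epsilon$ and a common $\eta=o(1)$. For large $n$, the inequality $\mathrm{FDR}_1(q)>q+\gamma$ therefore forces $v(q-3\epsilon)-v(q+3\epsilon)>\gamma^2/64$. The function $v$ is monotone with values in $[0,3]$. Thus at most $192/\gamma^2$ such levels can be pairwise more than $6\epsilon$ apart. A maximal collection of them gives the cover.

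*(c)* Part (a) and $R_q\le s+V_q$ give $R_q=O_P(s+1)$, for both $\widehat W$ and $\widetilde W$. So whp all coordinates of both selected states are below $1/\epsilon$. For such integer vectors, closeness is equality.

If either selected state contains a null, it is therefore a feasible state of the other vector. The other selected state is then at least as large and also contains a null. By symmetry the two coincide. Hence the two false discovery proportions agree whp. Finally, $\widetilde W$ has FDR at most $q$, by (4) and Theorem 1 with $\epsilon=\eta=0$. ∎

### 2.3 Balance via moments matching

Consider $\widehat W_j=|U_j|-|U_{j+p}|$ for a score vector $U\in\mathbb R^{2p}$. We impose the following conditions, with deterministic bounds that may depend on $n$.

**(A1)** A deterministic vector $\mu$ and covariance matrix $\Gamma$ satisfy $P_j\mu=\mu$ and $P_j\Gamma P_j=\Gamma$ for $j\in\mathcal H_0$. Moreover, $\lambda_{\min}(\Gamma)\ge c$ and $\max_a\Gamma_{aa}\le\sigma^2$, where $\sigma\ge1$.

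**(A2)** Conditionally on a $\sigma$-field $\mathcal G$, and on a $\mathcal G$-measurable event that holds whp, the vectors $\psi_1,\dots,\psi_n$ are independent and centered, with
$$\|\psi_i\|_\infty\le b,\qquad\sum_i\max_a\mathbb E|\psi_{ia}|^3\le\kappa,\qquad\Big\|\sum_i\operatorname{Cov}(\psi_i)-\Gamma\Big\|_{\max}\le\Delta.$$

**(A3)** $\|U-\mu-\sum_i\psi_i\|_\infty=O_P(\omega)$.

**Theorem 3.** *Assume (A1)–(A3), and put*
$$\rho_n=\sigma^2\{L^7\kappa+L^4(b+\Delta)\}+\sqrt L\,\omega+1/n.$$
*If $\epsilon_n\to0$ and $\rho_n=o(\epsilon_n^{13})$, then $\widehat W$ is $\epsilon_n$-balanced. Consequently:*

- *if $\rho_n\to0$, then Theorem 2(a), Theorem 2(b) and Corollary 1 hold with $\epsilon_n=\rho_n^{1/14}$;*
- *if $(s+1)^{13}\rho_n\to0$, then $\limsup\mathrm{FDR}_1(q)\le q$ for every $q\in(0,1)$.*

The means of the relevant scores are arbitrary. The matrix $\Gamma$ may be dense and may have eigenvalues of order $p$, as in a factor model.

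## 3 Knockoff statistics based on two moments

Throughout this section, the knockoffs are generated by (1). Bold letters denote data matrices and vectors.

### 3.1 Marginal correlations

The marginal correlation statistic is
$$\widehat W_j=\big(|\mathbf X_j^\top\mathbf Y|-|\widehat{\mathbf X}_j^\top\mathbf Y|\big)/\|\mathbf Y\|. \tag{5}$$
We first treat independent features, where a direct argument leaves no exceptional levels.

**(C1)** The features are independent, $r_j=\sigma_j^2:=\operatorname{Var}(X_j)>0$, and $Y/(\mathbb EY^2)^{1/2}$ has bounded sub-exponential norm.

**(C2)** One of the following holds:

- (i) the variables $X_j/\sigma_j$ are uniformly sub-exponential, and $\log p=o(n^{1/3})$;
- (ii) for a fixed $\nu>2$, $\mathbb P(|X_j|>\sigma_jx)\le Cx^{-\nu}$ for all $j$ and $x>0$, and $p=o(n^{\nu/2-1}\log^{\nu/2}n)$.

**Theorem 4.** *Under (C1) and (C2), uniformly in $q\in(0,1)$,*
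$$\mathrm{FDR}_1(q)\le q+o(1),\qquad\text{and for offset }0,\quad\mathbb E\frac{V_q}{R_q+1/q}\le q+o(1).$$
*Conversely, let the features be independent standardized $t_\nu$ variables, and let $Y$ be an independent Rademacher variable. If $p\gg n^{\nu/2-1}\log^{\nu/2}n$, then $\mathrm{FDR}_\iota(q)\to1$ for every $q$ and both offsets.*

The boundary reflects the classical transition from Gaussian deviations to deviations caused by one large summand (Nagaev, 1979). Clipping removes the large summands. We treat it under conditions that also allow dependence.

**(D1)** $\mathbb E(X_{\mathcal H_0}\mid X_{\mathcal H_1})$ is linear and $\operatorname{Cov}(X_{\mathcal H_0}\mid X_{\mathcal H_1})$ is constant.

**(D2)** $\lambda_{\min}(\Sigma)\ge c$, $\operatorname{Var}(\xi)\ge c$, and $\max_a\mathbb E|Z_aY|^\nu\le C$ for a fixed $\nu\in(2,3]$.

Condition (D1) holds whenever the null block is independent of the relevant block, whatever the dependence within each block. It is related to the conditional two-moment assumption that Katsevich and Ramdas (2022) use for a single test.

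**Theorem 5.** *Assume (D1), (D2) and $\log p=o(n^{(\nu-2)/(8\nu)})$. Then Theorem 3 applies to*
$$U_a=n^{-1/2}\sum_i[Z_{ia}Y_i]_B,\qquad B=n^{1/\nu},$$
*with $\rho_n=O(L^4n^{1/\nu-1/2})\to0$. If $Y$ and the $Z_a$ are also uniformly sub-exponential, the same conclusions hold for (5), with $\nu=3$.*

**Example 1.** Some condition such as (D1) is needed. Let $p=n$ and $X=Ag$, where $g\sim N(0,I_p)$ and $A^2$ is independent and uniform on $\{1/2,3/2\}$. Take $D=I$, $s=\lceil\log n\rceil$ and $Y=s^{-1/2}\sum_{j\le s}X_j+\xi$, with $\xi\sim N(0,1)$.

Given $\mathbf Y$ and the $A_i$, the null scores in (5) are independent centered Gaussians with variance tending to $\mathbb E(A^2Y^2)/\mathbb EY^2=9/8$. The knockoff scores have variance 1. So whp no statistic is below $-\sqrt{2\log p}$, while $p^{1/9+o(1)}$ null statistics exceed $\sqrt{2\log p}$. The FDR therefore tends to 1. This model meets the conditions of the correlated-feature theorem in Section D of the supplement of FGLX, so that statement needs an additional hypothesis.

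### 3.2 Coefficient differences from ordinary least squares

Now let $Y=X^\top\beta_*+\xi$, let $\mathcal H_1$ be the support of $\beta_*$, and put $\beta=(\beta_*^\top,0^\top)^\top\in\mathbb R^{2p}$.

**(O1)** The vector $z=\Sigma^{-1/2}Z$ and the centered noise $\xi$ have bounded sub-Gaussian norms. The eigenvalues of $\Sigma$ and $\sigma_\xi^2=\operatorname{Var}(\xi)$ lie in $[c,C]$.

**(O2)** $n\ge(1+\tau)2p$ for a fixed $\tau>0$, and $\operatorname{Var}(z^\top Az)\le C\|A\|_F^2$ for every matrix $A$.

By the Hanson–Wright inequality, both conditions follow from the least squares design assumptions of FGLX.

**Theorem 6.** *Under (O1) and (O2), for any $\beta_*$, Theorem 3 applies to $U=\sqrt n(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top\mathbf Y$ with $\rho_n=O(n^{-1/10}\log^4n)$.*

### 3.3 Coefficient differences from the debiased Lasso

Let $\widehat\beta$ be the Lasso of $\mathbf Y$ on $\mathbf Z$, and let $\widehat\Theta$ be the nodewise Lasso estimate of $\Sigma^{-1}$. All penalties equal $C\sqrt{\log p/n}$ for a sufficiently large $C$. Following Zhang and Zhang (2014) and van de Geer et al. (2014), set
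$$U=\sqrt n\,\widehat\beta+n^{-1/2}\widehat\Theta\mathbf Z^\top(\mathbf Y-\mathbf Z\widehat\beta).$$
Let $s_\Omega$ be the largest number of nonzero entries in a row of $\Sigma^{-1}$.

**Theorem 7.** *Assume (O1) and $(s+s_\Omega)L^{3/2}+L^7=o(\sqrt n)$. Then Theorem 3 applies with*
$$\rho_n=O\big(\{(s+s_\Omega)L^{3/2}+L^7\}/\sqrt n\big).$$

**Remark 1.** Under the signal conditions of FGLX, their concentration bounds provide a $t$ such that, whp, a diverging number of statistics exceed $t$ and none is at most $-t$. Hence $R_q\to\infty$. The FDR conclusions of their Theorems 2–4, with offset 0, therefore follow from our Theorems 2(a), 4, 6 and 7. We have made explicit the normalization of $Y$ and the joint sub-Gaussianity of the rows, both of which their proofs use.

## 4 An exceptional level

The qualification in Theorem 2(b) cannot be dropped, even for Gaussian knockoffs.

**Proposition 1.** *For every $q\in(0,1)$ there is a sequence of models with the following properties. The null features are independent of $(X_{\mathcal H_1},Y)$. The statistic (5), up to a common positive factor, satisfies (A1)–(A3) with $\rho_n\to0$. Nevertheless,*
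$$\liminf\mathrm{FDR}_1(q)>q.$$

In the construction, a vanishing fluctuation decides whether the procedure makes few or many discoveries. The same fluctuation influences the signs of the largest null statistics.

## 5 Discussions

For the statistics studied here, two matched moments give FDR control without strong signals and without concentration of the null counts. The remaining obstruction is confined to a few narrow intervals of levels, which Corollary 1 avoids.

We have not determined whether exceptional levels occur for least squares or the debiased Lasso under the conditions of Theorems 6 and 7. For these statistics, a fixed nonrandom level is covered when the number of discoveries diverges or when $(s+1)^{13}\rho_n\to0$. The exponent 13 is not optimized. Like the FDR theorems of FGLX, our applications take the first two moments as known.

## References

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.

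Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170. Numbering as in arXiv:1509.02231.

Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. *Ann. Probab.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

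Fan, Y., Gao, L. and Lv, J. (2023). ARK: robust knockoffs inference with coupling. arXiv:2307.04400.

Fan, Y., Gao, L., Lv, J. and Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

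---

# Supplementary Material

## A Proofs for Section 2.3 (balance)

Rescale so that $\Gamma\succeq I$, and write $\epsilon=\epsilon_n$. The hypothesis is unchanged when $\epsilon$ is multiplied by a constant, so it suffices to prove $C\epsilon$-balance. Choose $\theta=o(\epsilon^2)$ with $\rho_n=o(\theta^5\epsilon^3)$, and set
$$\delta=\theta/\sqrt L,\qquad h=24\delta,\qquad t_0=4\sigma\sqrt L.$$
Let $G\sim N(\mu,\Gamma)$ and $\widetilde W_j=|G_j|-|G_{j+p}|$. By (A1), $\widetilde W$ is fair. Denote the counting functions of $\widehat W$ and $\widetilde W$ by $\hat x$ and $\tilde x$.

### A.1 Regularity of the Gaussian counts

**Lemma 1.** *Both of the following hold whp.*

*(R1) $\tilde x(-h)\le(1+\epsilon)\tilde x(h)$.*

*(R2) For every $t>0$, the inequality $\tilde x(t)\le(1+\epsilon)\tilde x(t+h)$ fails in at most one coordinate. In that coordinate the two counts differ by one.*

*Proof.* Write $G=A+g$, with $g\sim N(0,I)$ independent of $A$, and condition on $A$. Put $\lambda=3\sqrt L$. Replace the tails of each $g_a$ outside $[-2\sqrt L,2\sqrt L]$ by exponential tails of the same mass and rate $\lambda$. This changes the joint law by at most $4p\bar\Phi(2\sqrt L)=o(1)$ in total variation.

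Since $\phi(x)\le(1+x_+)\bar\Phi(x)$, the modified symmetric variables have hazard rate at most $\lambda$. Thus, for all real $a,u$ and all $y>0$,
$$\mathbb P(|a+g_j|\ge u+y)\ge e^{-\lambda y}\,\mathbb P(|a+g_j|\ge u).$$
For $u\ge0$ this follows by adding the two tails, and for $u<0$ by monotonicity. Conditioning on the other member of each pair gives
$$\mathbb P(\pm\widetilde W_j<t+y\mid\pm\widetilde W_j\ge t)\le\lambda y,\qquad t\in\mathbb R. \tag{A.1}$$
The $\widetilde W_j$ are independent given $A$, and $\lambda h=72\theta$.

For (R1), suppose that a coordinate of $\tilde x(-h)$ equals $k$. By (A.1), its expected decrease between $-h$ and $h$ is at most $2\lambda hk$. By Markov's inequality, the decrease exceeds $\epsilon k/2$ with probability $O(\theta/\epsilon)$. This proves (R1).

For (R2), condition also on all signs. The indices split into four families, one per coordinate. Suppose that an index has magnitude $t'$, and condition on the set of indices with larger magnitudes. By (A.1), these magnitudes fall in $(t',t'+h)$ independently, each with probability at most $\lambda h$. There are two ways for (R2) to fail.

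*One family loses $d\ge2$ points in $[t,t+h)$, and $d$ exceeds $\epsilon$ times the number remaining.* Let $k\ge1$ be its count just after the first loss. Then $k<2d/\epsilon$, so at least $i_k=\lceil\epsilon k/4\rceil$ further losses occur within distance $h$. For a given family and $k$, this has probability at most
$$\binom{k}{i_k}(\lambda h)^{i_k}\le(4e\lambda h/\epsilon)^{i_k}.$$
Each value of $i_k$ occurs for at most $5/\epsilon$ values of $k$. The total probability is $O(\theta/\epsilon^2)$.

*Two families each lose one point and each retain fewer than $1/\epsilon$ points.* The earlier loss is one of the $O(1/\epsilon)$ largest points of its family. At that magnitude the other family has $O(1/\epsilon)$ points left, one of which must be lost within distance $h$. A union bound again gives $O(\theta/\epsilon^2)=o(1)$. ∎

### A.2 Coupling the counts

**Lemma 2.** *There is a coupling under which, whp, for all $0<t\le t_0+6\delta$,*
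$$\frac{\tilde x(t+6\delta)}{1+5\epsilon}\le\hat x(t)\le(1+5\epsilon)\,\tilde x(t-6\delta). \tag{A.2}$$

*Proof.* **Smoothed logarithmic counts.** Put $\Lambda=L/\delta$, $\chi(y)=(1+e^{-y})^{-1}$ and
$$w_j(u)=\sqrt{u_j^2+\delta^2}-\sqrt{u_{j+p}^2+\delta^2}.$$
For each $J\in\{\mathcal H_0,\mathcal H_1\}$, each sign, and each $t\in\delta\mathbb Z\cap[-1,t_0+1]$, define
$$F_{J,\pm,t}(u)=\log\Big(\epsilon+\sum_{j\in J}\chi\big(\Lambda(\pm w_j(u)-t)\big)\Big).$$
These form a map $F:\mathbb R^{2p}\to\mathbb R^m$ with $m\le C\sigma L/\theta$. Let $x^u$ be the corresponding count for the statistics $|u_j|-|u_{j+p}|$, which differ from $w_j(u)$ by at most $\delta$. Since $pe^{-L}=1/n\le\epsilon$,
$$\frac{x^u(t+2\delta)}{1+\epsilon}\le e^{F_{J,\pm,t}(u)}\le x^u(t-2\delta)+2\epsilon. \tag{A.3}$$

**Derivative bounds.** For a smooth function $f$, let
$$\|f\|_{k,y}=\sup_u\sum_{a_1,\dots,a_k}\ \sup_{\|u'-u\|_\infty\le y}|\partial_{a_1}\cdots\partial_{a_k}f(u')|.$$
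Let $\chi_j$ denote the $j$th summand in a coordinate $F_l$. It depends on two coordinates of $u$, its partial derivatives of order $k\le3$ are bounded by $C\Lambda^k\chi_j$, and its logarithm is $2\Lambda$-Lipschitz in $\ell_\infty$. The weights $\chi_j/(\epsilon+\sum_i\chi_i)$ sum to at most one and change by a bounded factor within distance $1/\Lambda$. The chain rule gives $\|F_l\|_{k,1/\Lambda}\le C\Lambda^k$ for $1\le k\le3$. Also, $F$ is $2\Lambda$-Lipschitz in $\ell_\infty$.

Let $A\subset\mathbb R^m$ be closed, with closed $\ell_\infty$-neighborhoods $A^\epsilon$. Convolve the function
$$y\mapsto\big(1-3\operatorname{dist}_\infty(y,A^{\epsilon/3})/\epsilon\big)_+$$
with the product of $m$ copies of a fixed smooth density rescaled to $[-\epsilon/3,\epsilon/3]$. The result $\Psi$ satisfies $1_A\le\Psi\le1_{A^\epsilon}$.

The gradient of the unsmoothed function has $\ell_1$ norm at most $3/\epsilon$ almost everywhere. Placing one derivative on it and the others on the density gives $\|\Psi\|_{k,0}\le Cm^{k-1}\epsilon^{-k}$ for $1\le k\le3$. Each individual derivative of order $k+1$ is at most $C\epsilon^{-k-1}$. Hence a derivative of order $k$ varies by at most $C\epsilon^{-k}/m$ within distance $\epsilon/m^2$. Summing over the $m^k$ derivatives gives $\|\Psi\|_{k,\epsilon/m^2}\le Cm^{k-1}\epsilon^{-k}$.

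Since $\Lambda bm^2/\epsilon\le C\rho_n/(\theta^3\epsilon)\to0$, the composition $f=\Psi\circ F$ satisfies
$$\|f\|_{k,b}\le Cm^{k-1}(\Lambda/\epsilon)^k,\qquad 1\le k\le3.$$

**Gaussian replacement.** Condition on $\mathcal G$, on the event in (A2). Let $\Gamma_i=\operatorname{Cov}(\psi_i)$, $\kappa_i=\max_a\mathbb E|\psi_{ia}|^3$ and $\tilde\psi_i\sim N(0,\Gamma_i)$. Taylor's formula and Hölder's inequality give, for every $u$,
$$\big|\mathbb Ef(u+\psi_i)-f(u)-\tfrac12\langle\Gamma_i,\nabla^2f(u)\rangle\big|\le\kappa_i\|f\|_{3,b}.$$
For $\tilde\psi_i$, the corresponding remainder equals
$$\tfrac12\int_0^1\mathbb E\big\langle\Gamma_i,\nabla^2f(u+\sqrt y\,\tilde\psi_i)-\nabla^2f(u)\big\rangle\,dy.$$
Its absolute value is at most $\|\Gamma_i\|_{\max}\|f\|_{3,0}\,\mathbb E\|\tilde\psi_i\|_\infty\le C\sqrt L\,\kappa_i\|f\|_{3,0}$.

Replace the summands one at a time. Then interpolate between the covariances $\sum_i\Gamma_i$ and $\Gamma$, which costs at most $\Delta\|f\|_{2,0}/2$. With $U^\circ=\mu+\sum_i\psi_i$, averaging over $\mathcal G$ gives
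$$|\mathbb Ef(U^\circ)-\mathbb Ef(G)|\le C\Big(\frac{\sqrt L\,\kappa m^2\Lambda^3}{\epsilon^3}+\frac{\Delta m\Lambda^2}{\epsilon^2}\Big)+o(1)\le\frac{C\rho_n}{\theta^5\epsilon^3}+o(1),$$
uniformly in $A$.

**The coupling.** We have shown that $\mathbb P(F(U^\circ)\in A)\le\mathbb P(F(G)\in A^\epsilon)+\eta_n$ for all closed $A$, with $\eta_n\to0$. By Strassen's (1965) theorem, there is a coupling in which $\|F(U^\circ)-F(G)\|_\infty\le\epsilon$ with probability at least $1-\eta_n$. Extend it to $(U,U^\circ,G)$ using regular conditional distributions.

On this event, (A.3) gives, at every grid point,
$$x^{U^\circ}(t+2\delta)\le(1+\epsilon)e^\epsilon\{x^G(t-2\delta)+2\epsilon\}.$$
The counts are integers, so for small $\epsilon$ this implies $x^{U^\circ}(t+2\delta)\le(1+5\epsilon)x^G(t-2\delta)$. The same holds with $U^\circ$ and $G$ interchanged. Finally, $\omega=o(\delta)$, so whp the statistics computed from $U$ and $U^\circ$ differ by at most $\delta$. Rounding to the grid costs another $\delta$, which proves (A.2). ∎

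### A.3 Proof of Theorem 3

For null $j$, we have $|\widetilde W_j|\le|G_j-G_{j+p}|$, and $G_j-G_{j+p}$ is centered with variance at most $4\sigma^2$. So whp all null magnitudes of $\widetilde W$ are below $t_0$. By (A.2), those of $\widehat W$ are below $t_0+6\delta$. Work on this event and on the events of Lemmas 1 and 2.

Let $\hat x(t)$ contain a null. If $t\le6\delta$, then (R1) and (A.2) make it $C\epsilon$-close to $\tilde x(t)$. Otherwise apply (R2) to $[t-6\delta,t+6\delta]$. In all coordinates but at most one, $\hat x(t)$ is $C\epsilon$-close to both endpoint states. If there is a remaining coordinate, its endpoint values are $k+1$ and $k$. Choose the right endpoint if that coordinate of $\hat x(t)$ is at most $k$, and the left endpoint otherwise. By (A.2), the chosen state is $C\epsilon$-close to $\hat x(t)$.

Conversely, let $\tilde x(t)$ contain a null. Call an interval $[a,a']$ *flat* if $\tilde x(a)\le(1+\epsilon)\tilde x(a')$. If $t\le12\delta$, then $[t,t+12\delta]$ is flat by (R1). If $t>12\delta$, then by (R2) at least one of $[t-12\delta,t]$ and $[t,t+12\delta]$ is flat. Let $t'$ be the midpoint of the flat interval. By (A.2), $\hat x(t')$ is $C\epsilon$-close to $\tilde x(t)$.

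This proves balance. For the last assertion of the theorem, choose $\rho_n^{1/13}\ll\epsilon_n\ll1/(s+1)$ and apply Theorem 2(c). ∎

## B Proofs for Section 3.1 (marginal correlations)

### B.1 Proof of Theorem 4

We use two published results.

*Moderate deviations* (Chen, Fang and Shao, 2013, Proposition 4.5). Let $\zeta_i$ be independent and centered, with total variance 1. If $x\ge0$ and $\gamma=\sum_i\mathbb E|\zeta_i|^3e^{x|\zeta_i|}<\infty$, then
$$\mathbb P\Big(\sum_i\zeta_i\ge x\Big)\Big/\bar\Phi(x)=1+O(1)(1+x^3)\gamma e^{4x^3\gamma}.$$

*The leave-one-out bound* (Barber, Candès and Samworth, 2020; see also Zhang, 2026, Lemma 1). Suppose that events $B_j\in\sigma(|W_j|,W_{-j})$ satisfy
$$\mathbb P(W_j>0,B_j\mid|W_j|,W_{-j})\le K\,\mathbb P(W_j<0\mid|W_j|,W_{-j}),\qquad j\in\mathcal H_0.$$
Let $V'$ count the selected nulls for which $B_j$ holds. Then $\mathbb E[V'/(R_q\vee1)]\le Kq$ for offset 1, and $\mathbb E[V'/(R_q+1/q)]\le Kq$ for offset 0.

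**Tail approximation.** Condition on $\mathbf Y$, the relevant columns, and their knockoffs. Put $a_i=Y_i/\|\mathbf Y\|$. By (C1), whp $\|a\|_\infty\le C\log n/\sqrt n$ and $\sum_i|a_i|^k\le Cn^{1-k/2}$ for each of the finitely many exponents $k$ used below. Work on this event.

The null statistics are conditionally independent. They have the form $\sigma_j(|U_j|-|g_j|)$, where $U_j=\sum_ia_iX_{ij}/\sigma_j$ and $g_j$ is an independent standard normal variable. In case (i), the moderate deviation bound applies with $\gamma\le Cn^{-1/2}$ for $x\le5\sqrt L$.

In case (ii), $L\asymp\log n$. Clip each summand of each null $U_j$ at $w=c_1\sqrt L$. The probability that anything changes is at most
$$Cpw^{-\nu}\sum_i|a_i|^\nu\le C_{c_1}\,p\,n^{1-\nu/2}(\log n)^{-\nu/2}=o(1).$$
So we may use the clipped scores. Fix $\nu'\in(2,\nu\wedge3)$ and put $\vartheta=n^{1-\nu'/2}$. The $\nu'$th absolute moments of the original summands add up to $O(\vartheta)$. Hence the clipped sum has mean $O(\vartheta)$ and variance $1+O(\vartheta)$. After standardization its summands are bounded by $3w$. For $x\le5\sqrt L$ and $c_1$ small enough,
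$$\gamma\le Cw\vartheta e^{15c_1L}\le n^{-c}.$$
Undoing the standardization shifts $x$ by $O(\vartheta(1+x))$.

Apply the bound to both tails. In both cases, $D_j(x)=\mathbb P(|U_j|\ge x)-2\bar\Phi(x)$ satisfies
$$|D_j(x)|\le o(L^{-3/2})(1+x^3)\bar\Phi(x),\qquad0\le x\le4\sqrt L,$$
uniformly in $j$. For larger $x$, monotonicity gives $|D_j(x)|\le C\bar\Phi(4\sqrt L)$. Consequently, uniformly in $j$ and $0<t\le2\sqrt L$,
$$\sup_{x\ge t}|D_j(x)|=o(\bar\Phi(t)),\qquad\sup_{x\ge0}|D_j(x)|=o(L^{-1/2}). \tag{B.1}$$

**Sign odds.** Let $f_j$ be the density of $|U_j|-|g_j|$. For $t>0$,
$$f_j(t)=2\phi(0)\mathbb P(|U_j|\ge t)-\int_0^\infty2u\phi(u)\,\mathbb P(|U_j|\ge t+u)\,du,$$
$$f_j(-t)=2\phi(t)-\int_0^\infty2(t+u)\phi(t+u)\,\mathbb P(|U_j|\ge u)\,du.$$
Let $f_*$ be the even density obtained when $U_j$ is standard normal. It satisfies
$$f_*(t)\ge4\phi(1)\{\bar\Phi(t)-\bar\Phi(t+1)\}\ge c\bar\Phi(t).$$
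By (B.1) and $\phi(t)\le(1+t)\bar\Phi(t)$, both $f_j(t)$ and $f_j(-t)$ equal $(1+o(1))f_*(t)$, uniformly for $0<t\le2\sqrt L$.

The leave-one-out bound now applies conditionally, with $B_j=\{|\widehat W_j|\le2\sigma_j\sqrt L\}$ and $K=1+o(1)$. Since $\sum_{j\in\mathcal H_0}\mathbb P(B_j^c)\le Cp\bar\Phi(2\sqrt L)=o(1)$, both upper bounds follow.

**Sharpness.** Here the scores $U_j$ are independent and distributed as $n^{-1/2}\sum_iX_{ij}$. Lévy's inequality for symmetric summands gives
$$\mathbb P(|U_j|>5\sqrt{\log p})\ge\tfrac12\mathbb P\Big(\max_i|X_{ij}|>5\sqrt{n\log p}\Big)\ge cn^{1-\nu/2}(\log p)^{-\nu/2}.$$
The function $p/(\log p)^{\nu/2}$ is eventually increasing, so $p$ times this bound diverges. Whp all knockoff scores are below $2\sqrt{\log p}$ in absolute value. Thus a diverging number of statistics exceed $3\sqrt{\log p}$, and none is below $-2\sqrt{\log p}$. The selection is nonempty whp, and every selected feature is null. ∎

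### B.2 Proof of Theorem 5

Take $\mu=\sqrt n\,\mathbb E(ZY)$ and $\Gamma=\operatorname{Cov}(ZY)$. Conditioning on $Z$ shows that $\Gamma\succeq\operatorname{Var}(\xi)\Sigma$. By (D2), $\sigma=O(1)$.

To verify swap invariance, write $X_{\mathcal H_0}=AX_{\mathcal H_1}+\zeta$, where $\zeta$ has conditional mean zero and constant conditional covariance. By (1), $Z=Z'+Z''$, where $Z'$ is linear in $X_{\mathcal H_1}$ and $Z''$ is linear in $(\zeta,\mathsf Z)$. For null $j$, the identity $\Sigma d_j=r_jd_j$ shows that $d_j^\top Z$ is uncorrelated with $X_{\mathcal H_1}$. Hence $d_j^\top Z'=0$, and
$$\mathbb E(d_j^\top Z\mid X_{\mathcal H_1},\xi)=0,\qquad\mathbb E(ZZ^\top d_j\mid X_{\mathcal H_1},\xi)=\Sigma d_j=r_jd_j.$$
It follows that $d_j^\top\mu=0$ and $\Gamma d_j=r_j\mathbb E(Y^2)d_j$, which proves (A1).

Let $\psi_i$ be the centered version of $n^{-1/2}[Z_iY_i]_B$, and put $a=n^{1/\nu-1/2}$. The moment bound in (D2) gives
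$$b=2a,\qquad\kappa\le CB^{3-\nu}/\sqrt n=Ca^3,\qquad\Delta\le CB^{2-\nu}=Ca^2,\qquad\omega\le C\sqrt nB^{1-\nu}=Ca.$$
Since $L^4a\to0$, we obtain $\rho_n=O(L^4a)$.

In the sub-exponential case, clipping at $n^{1/3}$ changes some entry with probability at most $Cnp\exp(-cn^{1/6})=o(1)$. The common factor $\sqrt n/\|\mathbf Y\|$ does not change the set of states. ∎

## C Proofs for Sections 3.2 and 3.3 (regression coefficients)

### C.1 Proof of Theorem 6

Let $d=2p$ and $H_\lambda=(n^{-1}\sum_iz_iz_i^\top+\lambda I)^{-1}$. Write $H_\lambda^{(i)}$ when the $i$th summand is omitted, and $H=H_0$. Put $u_a=\Sigma^{-1/2}e_a$. Here $L\asymp\log n$.

**Step 1: whp, $\max_i\|H_0^{(i)}\|_{\rm op}\le C$.** Split the rows into a fixed number of groups, so that deleting any one group leaves $N\ge\max\{(1+\tau/2)d,n/2\}$ rows. It suffices to bound from below the smallest eigenvalue $\lambda_N$ of each remaining sample covariance matrix. By passing to subsequences, assume $d/N\to y\in[0,1)$.

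If $y=0$, the standard sub-Gaussian covariance bound gives $\lambda_N\to1$ in probability. If $y>0$, we use two results for independent isotropic rows.

- Chafaï and Tikhomirov (2018, Theorem 1.5) give $\liminf\mathbb E\lambda_N\ge(1-\sqrt y)^2$. They require uniformly integrable squared one-dimensional marginals, and $\mathbb P(\|Pz\|^2-k\ge o(k))=o(1)$ uniformly over projections $P$ of rank $k\to\infty$.
- Bai and Zhou (2008) give the Marchenko–Pastur law when $\operatorname{Var}(z^\top Az)=o(d^2)$ for matrices of bounded norm. It implies $\lambda_N\le(1-\sqrt y)^2+o_P(1)$.

These hypotheses follow from (O1), (O2) and Chebyshev's inequality. Since $\lambda_N$ is at most a diagonal entry, it is bounded in $L^2$. The two results therefore give $\lambda_N\to(1-\sqrt y)^2$ in probability. This proves Step 1, and also that $\|H\|_{\rm op}\le C$ whp.

**Step 2: delocalization.** The Sherman–Morrison formula gives $|u_a^\top Hz_i|\le|u_a^\top H_0^{(i)}z_i|$. Since $z_i$ is sub-Gaussian and independent of $H_0^{(i)}$, Step 1 and a union bound give $\max_{a,i}|u_a^\top Hz_i|\le C\sqrt L$ whp.

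**Step 3: entrywise approximation.** Take $\lambda=n^{-1/10}$ and deterministic vectors $u,v$ of bounded norm. With $w_i=z_i^\top H_\lambda^{(i)}z_i/n$,
$$u^\top(H_\lambda-H_\lambda^{(i)})v=-\frac{(u^\top H_\lambda^{(i)}z_i)(v^\top H_\lambda^{(i)}z_i)}{n(1+w_i)}.$$
This has $L^k$ norm at most $C_k/(n\lambda^2)$. Burkholder's inequality for the martingale that reveals the rows yields
$$\|u^\top H_\lambda v-\mathbb Eu^\top H_\lambda v\|_{L^k}\le C_kn^{-1/2}\lambda^{-2},\qquad k\ge2. \tag{C.1}$$
The same bound holds for $H_\lambda^{(1)}$. Summing it over diagonal entries and using (O2) gives $\|w_1-\mathbb Ew_1\|_{L^2}\le Cn^{-1/2}\lambda^{-2}$. The defining identity for $H_\lambda$ now gives
$$u^\top v=\lambda\,\mathbb Eu^\top H_\lambda v+\mathbb E\frac{(u^\top z_1)(z_1^\top H_\lambda^{(1)}v)}{1+w_1}=\alpha^{-1}\mathbb Eu^\top H_\lambda v+O(n^{-1/2}\lambda^{-3}),$$
where $\alpha^{-1}=\lambda+(1+\mathbb Ew_1)^{-1}$. Thus $1/2\le\alpha\le1/\lambda$, and $\mathbb Eu^\top H_\lambda v=\alpha u^\top v+O(n^{-1/10})$.

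Use (C.1) with $k=20$, a union bound over pairs $(u_a,u_{a'})$, and $\|H-H_\lambda\|_{\rm op}\le\lambda\|H\|_{\rm op}^2$. Whp,
$$\|\Sigma^{-1/2}H\Sigma^{-1/2}-\alpha\Sigma^{-1}\|_{\max}\le Cn^{-1/10}. \tag{C.2}$$
Step 1 then forces the deterministic number $\alpha$ to be $O(1)$.

**Step 4: verification of (A1)–(A3).** We have
$$U=\sqrt n\beta+n^{-1/2}\sum_i\Sigma^{-1/2}Hz_i\xi_i.$$
Condition (A1) holds with $\mu=\sqrt n\beta$ and $\Gamma=\alpha\sigma_\xi^2\Sigma^{-1}$. Take $\mathcal G=\sigma(\mathbf Z)$, and obtain $\psi_i$ from the $i$th term by replacing $\xi_i$ with $[\xi_i]_L-\mathbb E[\xi_i]_L$.

Clipping is inactive whp and changes the first two noise moments by $O(n^{-2})$. Step 2 gives $b+\kappa=O(L^{3/2}/\sqrt n)$ and $\omega=O(1/n)$. The conditional covariances add up to $\operatorname{Var}([\xi]_L)\Sigma^{-1/2}H\Sigma^{-1/2}$, so (C.2) gives $\Delta=O(n^{-1/10})$. ∎

### C.2 Proof of Theorem 7

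Let $\widehat\Sigma=\mathbf Z^\top\mathbf Z/n$ and $\lambda=\sqrt{\log p/n}$. Under (O1) and our sparsity condition, the Lasso and nodewise Lasso bounds of van de Geer et al. (2014, Theorem 2.4 and its proof) are
$$\|\widehat\beta-\beta\|_1=O_P(s\lambda),\qquad\max_a\|e_a^\top(\widehat\Theta-\Sigma^{-1})\|_1=O_P(s_\Omega\lambda),\qquad\|\widehat\Theta\widehat\Sigma-I\|_{\max}=O_P(\lambda).$$
Bernstein's inequality gives $\|\mathbf Z^\top\boldsymbol\xi\|_\infty=O_P(n\lambda)$. In the identity
$$U=\sqrt n\beta+\frac1{\sqrt n}\sum_i\Sigma^{-1}Z_i\xi_i+\frac{(\widehat\Theta-\Sigma^{-1})\mathbf Z^\top\boldsymbol\xi}{\sqrt n}-\sqrt n(\widehat\Theta\widehat\Sigma-I)(\widehat\beta-\beta),$$
the last two terms therefore have $\ell_\infty$ norm $O_P((s+s_\Omega)L/\sqrt n)$.

Condition (A1) holds with $\mu=\sqrt n\beta$ and $\Gamma=\sigma_\xi^2\Sigma^{-1}$. The coordinates of $\Sigma^{-1}Z_i\xi_i$ are uniformly sub-exponential. Clip them at $CL$, center them, and divide by $\sqrt n$ to obtain $\psi_i$. For large $C$, clipping is inactive whp and changes means and covariances by $O(n^{-2})$. Hence
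$$b=O(L/\sqrt n),\qquad\kappa=O(n^{-1/2}),\qquad\Delta=O(n^{-2}),\qquad\omega=O((s+s_\Omega)L/\sqrt n).\qquad∎$$

## D Proof of Proposition 1

**Choice of constants.** Let $k=\lceil1/q\rceil$, and let $g,g',G_l,G_l'$ be independent standard normal variables. Choose $c_0$ so large that the event $\mathcal B=\{\sum_{l\le k}G_l<-c_0\}$ satisfies
$$\mathbb P(|G_l|>|G_l'|\text{ for all }l\le k\mid\mathcal B)>(1+q)/2.$$
This is possible because the deviations of the $G_l$ from their average are independent of that average. Choose $\gamma\in(0,1/2)$ with
$$q(1-\gamma)\mathbb P(\mathcal B^c)+\tfrac{1+q}2\mathbb P(\mathcal B)>q. \tag{D.1}$$

For $t\ge0$, define
$$P_v^\pm(t)=\mathbb P\{\pm2(\sqrt v|g|-|g'|)\ge t\},\qquad Q^\pm(t)=\mathbb P\{\pm(|\mu_0+g|-|g'|)\ge t\},$$
and $P=P_1^+=P_1^-$. We have $P(t)=e^{-(1/8+o(1))t^2}$ as $t\to\infty$, and $Q^-(t)\le\min\{2\bar\Phi(t),Q^-(0)\}$. So we can fix $\mu_0$ large enough that $Q^-\le q\gamma P$ on $[0,\infty)$. Then fix $t_1>0$ such that $Q^+\le(1-q)P/2$ on $[t_1,\infty)$. Put
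$$h(t,a,v)=q\{P_v^+(t)+aQ^+(t)\}-\{P_v^-(t)+aQ^-(t)\},\qquad H(a,v)=\max_{0\le t\le t_1}h(t,a,v).$$
Then $H(0,1)<0$ and $H(1/q,1)\ge h(0,1/q,1)>0$. Moreover, $\partial_vh\ge c>0$ for $t\le t_1$ and $v$ near 1.

Set $\pi=n^{-3/4}$ and $v_n=1-c_0/(kn^{1/8})$. By continuity, for large $n$ there is an $a_n\in[c,1/q]$ with $H(a_n,v_n)=0$.

**The model.** Let $m=\lceil\sqrt n\rceil$. There are $s=\lfloor a_nm\rfloor$ independent standard normal relevant features, and
$$Y=1+\mu_0n^{-1/2}\sum_{j\in\mathcal H_1}X_j.$$
Independently, take independent Bernoulli($\pi$) variables $I_1,\dots,I_k$ and standard normal variables $g_1,\dots,g_m$. The $k$ *leading* nulls and the $m$ *ordinary* nulls are, respectively,
$$\frac{(\log n)(I_l-\pi)}{\sqrt{\pi(1-\pi)}}\qquad\text{and}\qquad2g_j\Big(\frac{\sum_lI_l}{k\pi}\Big)^{1/2}.$$
All features are uncorrelated, and we take $r_j=\operatorname{Var}(X_j)$.

Let $U=n^{-1/2}\sum_iZ_iY_i$. Its mean vanishes outside the relevant features. Its covariance is $\mathbb E(Y^2)\Sigma$ plus a positive semidefinite matrix supported on those features. Thus (A1) holds with $\sigma=O(\log n)$. The coordinates of $\sqrt\pi ZY/\log n$ are uniformly sub-exponential. Clipping $ZY$ at $L^3/\sqrt\pi$ is therefore inactive whp and has bias $O(n^{-2})$ in the first two moments. It gives $b=O(L^3n^{-1/8})$ and $\kappa=O(b\sigma^2)$, so $\rho_n\to0$.

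**Behavior of the scores.** Normalize by $\|\mathbf Y\|$, as in (5). The knockoff scores are independent centered Gaussians with variances $r_j$, independent of the data. Given $\mathbf Y$ and the Bernoulli variables, the ordinary null scores are independent $N(0,4\hat v)$, where
$$\hat v=\frac{\sum_iY_i^2\sum_lI_{il}}{k\pi\|\mathbf Y\|^2}.$$
We have $\max_i|Y_i-1|=o_P(1)$ and $n\pi\to\infty$. By Lyapunov's central limit theorem, conditionally on $\mathbf Y$, the leading scores divided by $\log n$ converge in law to $(G_l)$, jointly with
$$kn^{1/8}(\hat v-v_n)\ \Rightarrow\ \sum_lG_l+c_0. \tag{D.2}$$

Let $\bar{\mathbf X}$ be the vector of row averages of the relevant features. Given $\mathbf Y$, their scores are distributed as $\bar{\mathbf X}^\top\mathbf Y/\|\mathbf Y\|+\zeta_j-\bar\zeta$, with independent standard normal $\zeta_j$. Since $Y_i=1+\mu_0sn^{-1/2}\bar X_i$ and $\bar X_i\sim N(0,1/s)$, these scores equal $\mu_0+\zeta_j+O_P(n^{-1/4})$, uniformly in $j$. The Dvoretzky–Kiefer–Wolfowitz inequality now gives, uniformly in $t>0$,
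$$V^\pm(t)/m=P_{\hat v}^\pm(t)+O_P(n^{-1/4}),\qquad S^\pm(t)/m=a_nQ^\pm(t)+O_P(n^{-1/4}). \tag{D.3}$$
By (D.2), $|\hat v-v_n|$ is of larger order than these errors. So, outside an event of vanishing probability, some $t\in(0,t_1]$ is feasible exactly when $\hat v>v_n$.

**The case $\hat v>v_n$.** The selected state is $x(t)$ for some $t\le t_1$. At that state,
$$0\le qN^+-N^-\le mH(a_n,\hat v)+o_P(m)=o_P(m).$$
By (D.3), the false discovery proportion is
$$\frac{qP(t)}{P(t)+a_nQ^-(t)}+o_P(1)\ge q(1-\gamma)+o_P(1).$$

**The case $\hat v<v_n$.** On $[t_1,1.5\sqrt{\log m}]$ we have $P(t)\ge m^{-1/3}\gg n^{-1/4}$. Comparing normal densities on $[-\log m,\log m]$ gives $P_{\hat v}^\pm=(1+o_P(1))P$ uniformly on this range of $t$. Hence
$$h(t,a_n,\hat v)\le-\{(1-q)/2-o_P(1)\}P(t).$$
By (D.3), whp no threshold up to $1.5\sqrt{\log m}$ is feasible. All relevant statistics are below this value whp, so no relevant feature is selected.

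The $k$ leading statistics have magnitudes of order $\log n$ and exceed all others whp. When they are all positive, the selection is nonempty because $qk\ge1$. Its false discovery proportion is then 1.

Combining the two cases with the joint convergence in (D.2), $\liminf\mathrm{FDR}_1(q)$ is at least the left side of (D.1), which exceeds $q$. ∎
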